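# On the gap between the Levelling and Frieze–Yadegar bounds for symmetric quadratic assignment problems

Claude

*Autonomous unpublished manuscript*

The Levelling bound of Assad and Xu never exceeds the bound of Frieze and Yadegar. We prove a converse, uniform in the size $n$, for symmetric Koopmans–Beckmann problems in least-squares form with data in $[0,1]$ and no linear term. If the first bound is a sufficiently small fraction of $n^2$, then the second is at most $\delta n^2$. We also show that this fraction must be the reciprocal of a tower of exponentials. For 0, 1 data the necessary height lies between the orders $1/\delta$ and $1/\delta^2$. For 0, 1 data and the bound of Almohamad and Duffuaa, the height is exactly of order $1/\delta$.

quadratic assignment problem * constraint aggregation * fractional isomorphism

## 1. Introduction

Let $F$ and $D$ be symmetric $n\times n$ matrices with zero diagonals and entries in $[0,1]$. We study the problem

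$$\text{(QAP):}\quad \operatorname{Min}_\pi\ \sum_{i,j}\big(F_{ij}-D_{\pi(i)\pi(j)}\big)^2, \tag{1}$$

where $\pi$ ranges over the permutations of $[n]=\{1,\dots,n\}$. We call $(F,D)$ a *symmetric instance*, and a *graph instance* if all entries are 0 or 1. Every symmetric Koopmans–Beckmann problem with zero diagonals and no linear term takes this form after an affine change of the objective. Lower bounds are thus measured from the trivial bound 0 for (1).

Frieze and Yadegar [7] obtain a lower bound $FYB$ by relaxing $2n^3$ linking constraints. Assad and Xu [3] aggregate these into $n^2$ constraints and adjust the multipliers with their Levelling algorithm. Let $PB^*$ be the best bound over all values of these multipliers, and let $GLB$ be the Gilmore–Lawler bound. It is shown in [3] that

$$GLB\le PB^*\le FYB .$$

We ask how much the aggregation can lose. Can $PB^*$ be negligible when $FYB$ is a fixed fraction of $n^2$?

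Section 2 shows that for symmetric instances it cannot. The guarantee involves the tower function, defined by $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$. Section 3 shows that a tower is unavoidable, even for graphs. In Section 4 we find that the converse fails for $GLB$, for asymmetric data, and when a linear term is added. That section also relates the results to earlier work on graph distances.

## 2. Development of the converse bound

By Lagrangean duality, each of the three bounds is the value of a linear program in variables $x_{ip}$ and $y_{ipjq}$ (see the formulations in the appendix of [3]). We read $y_{ipjq}/n^2$ as the law of a random quadruple $(I,P,J,Q)$ in $[n]^4$, so that $(I,P)$ has law $x_{ip}/n$. The constraints become the following.

**(A)** $I$ and $P$ are uniform. Each of $J$ and $Q$ is uniform and independent of $(I,P)$. Moreover, $I=J$ exactly when $P=Q$.

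**(B)** $(J,Q)$ has the same law as $(I,P)$.

**(C)** Each of $I$ and $P$ is independent of $(J,Q)$.

The minimum of $n^2\,\mathbb E(F_{IJ}-D_{PQ})^2$ is $GLB$ under (A), $PB^*$ under (A) and (B), and $FYB$ under all three conditions. Averaging the law with that of $(J,Q,I,P)$ shows that, for symmetric instances, $FYB$ is also the bound of Adams and Johnson [1].

For graph instances we also consider the bound of Almohamad and Duffuaa [2],

$$ADB=\operatorname{Min}\Big\{\sum_{i,q}|(FX-XD)_{iq}| \ \Big|\ X \text{ doubly stochastic}\Big\}.$$

Under (A)–(C), the matrix $X=(x_{ip})$ satisfies $(FX-XD)_{iq}=\sum_{p,j}y_{ipjq}(F_{ij}-D_{pq})$. For graphs this gives

$$\sum_{i,q}|(FX-XD)_{iq}|\le n^2\Pr(F_{IJ}\ne D_{PQ}), \tag{2}$$

and hence $ADB\le FYB$.

**Theorem 1.** *Let $k\ge2$, and suppose that a symmetric instance has $PB^*\le n^2/\operatorname{tow}(3k+1)$. Then*

$$FYB\le 55\,n^2\sqrt{(\ln k)/k}.$$

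*If it is a graph instance, then $FYB\le 45\,n^2/\sqrt k$ and $ADB\le 5n^2/k$.*

In particular, along any sequence of symmetric instances, $PB^*=o(n^2)$ if and only if $FYB=o(n^2)$.

The proof uses three lemmas. We write $\|\cdot\|$ for total variation, that is, half the $\ell_1$ norm. The first lemma is a primal form of a result of Gladkov, Kolesnikov and Zimin [9, Theorem 2.27]. The appendix proves it with the constant used here.

**Lemma 1.** *Let $\mu$ be a product law and $\nu$ any law on a product of three finite sets. There is a law $\nu'$ with the same two-dimensional marginals as $\mu$ such that*

$$\|\nu'-\nu\|\le 6\big(\|\nu_{12}-\mu_{12}\|+\|\nu_{13}-\mu_{13}\|+\|\nu_{23}-\mu_{23}\|\big).$$

In the next two lemmas, $F$ and $D$ are symmetric arrays with zero diagonals whose entries are *labels* in $\{0,\dots,r-1\}$. For a partition $\mathcal P$ of $[n]$, let $\mathcal P(j)$ be the class of $j$. The *profiles* $\varphi_i$ and $\psi_i$ are the laws of $(F_{ij},\mathcal P(j))$ and $(D_{ij},\mathcal P(j))$ for uniform $j$. We write $\mathbb E_i$ for the average over $i\in[n]$.

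**Lemma 2.** *Let $2\le r\le k$. Suppose that a law satisfying* (A) *and* (B) *has $\epsilon=\Pr(F_{IJ}\ne D_{PQ})\le1/\operatorname{tow}(3k)$. After renumbering the indices of $D$, there are successively finer partitions $\mathcal P_0,\dots,\mathcal P_k$ whose profiles $\varphi^\ell,\psi^\ell$ satisfy, for all $\ell<k$,*

$$\|\varphi^\ell_i-\varphi^\ell_{i'}\|\le \frac1{2k}\quad\text{if }\mathcal P_{\ell+1}(i)=\mathcal P_{\ell+1}(i'),\qquad \mathbb E_i\|\varphi_i^\ell-\psi_i^\ell\|\le\frac3{2k}. \tag{3}$$

*If $n\le k$, both left-hand sides are zero.*

**Proof.** Take disjoint index sets $V$ for $F$ and $W$ for $D$. We construct colourings $\chi_\ell$ of $V\cup W$ from palettes of size $N_\ell$, starting with $N_0=1$. Put

$$M_\ell=krN_\ell,\qquad \delta_\ell=\Pr(\chi_\ell(I)\ne\chi_\ell(P)).$$

For $i\in V$, let $g_i$ be the law of $(F_{ij},\chi_\ell(j))$ with $j$ uniform in $V$. Define $g_p$ for $p\in W$ in the same way from $D$. By (A), the conditional law of $(J,Q)$ given $(I,P)$ provides a coupling of $g_I$ and $g_P$. Condition (B) therefore gives

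$$\mathbb E\|g_I-g_P\|\le\epsilon+\delta_\ell .$$

For a shift $\xi\in[0,1)$, let $\chi_{\ell+1}(v)$ consist of $\chi_\ell(v)$ and the integers $\lfloor M_\ell\, g_v(c)+\xi\rfloor$, one for each of the $M_\ell/k$ coordinates $c$. Then

$$M_{\ell+1}=M_\ell(M_\ell+1)^{M_\ell/k},$$

and indices with the same new colour have $\|g_v-g_{v'}\|<1/(2k)$.

A uniform shift gives different integer vectors to $g_v$ and $g_{v'}$ with probability at most $2M_\ell\|g_v-g_{v'}\|$. We can therefore fix $\xi$ so that

$$\epsilon+\delta_{\ell+1}\le(1+2M_\ell)(\epsilon+\delta_\ell)\le \frac{M_{\ell+1}}{M_\ell}(\epsilon+\delta_\ell).$$

We have $4\le M_0\le k^2\le\operatorname{tow}(k)$ and $M_{\ell+1}\le2^{2^{M_\ell}}$. Thus $M_k\le\operatorname{tow}(3k)$, and $\delta_k\le\epsilon M_k/M_0\le1/(2k)$.

Since $I$ and $P$ are uniform, some bijection from $V$ to $W$ preserves $\chi_k$, and so every $\chi_\ell$, with at most $\delta_kn$ exceptions. Use it to renumber $D$, and let $\mathcal P_\ell$ consist of the colour classes of $\chi_\ell$ on $V$. The first part of (3) follows.

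The profile $\psi_i^\ell$ is within $\delta_k$ of $g_p$, where $p$ is the partner of $i$. Unless $i$ is an exception, $g_p$ is within $1/(2k)$ of $\varphi_i^\ell$. The average in (3) is thus at most $1/(2k)+2\delta_k$.

If $n\le k$, there are no exceptions. The distances between profiles are multiples of $1/n$, so those below $1/(2k)$ vanish. □

**Lemma 3.** *Given a partition, let $\bar\varphi_i$ be the mean of $\varphi$ over the class of $i$, and put*

$$\alpha=\mathbb E_i\big(\|\varphi_i-\bar\varphi_i\|+\|\psi_i-\bar\varphi_i\|\big).$$

*Some law satisfying* (A)–(C) *has $\Pr(F_{IJ}\ne D_{PQ})\le12\alpha+6/n$. If $\alpha=0$, this probability can be made zero.*

**Proof.** For classes $A$ and $B$, let $\rho_{AB}$ be the distribution of the labels of $F$ on the block $A\times B$. Apply Lemma 1 to the law of $(i,j,F_{ij})$ with $(i,j)$ uniform in the block. Here $\mu$ is the product of the two uniform laws and $\rho_{AB}$. Do the same for $D$, with the same $\mu$.

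This replaces the entries by label distributions $F'_{ij}$ and $D'_{ij}$ whose mean along every row and column of the block is $\rho_{AB}$. Average the errors over all blocks, with weights $|A||B|/n^2$. By symmetry the row and column errors contribute equally, so

$$\frac1{n^2}\sum_{i,j}\big[(1-F'_{ij}(F_{ij}))+(1-D'_{ij}(D_{ij}))\big]\le12\alpha. \tag{4}$$

By averaging with the transposes, we may take $F'$ and $D'$ symmetric.

Next we remove the diagonal. In a block $A\times A$ with $s=|A|\ge2$, set

$$F''_{ij}=s^{-2}\Big[(s-1)(s-2)F'_{ij}+(s-1)(F'_{ii}+F'_{jj})+\sum_{l\in A}D'_{ll}\Big],\qquad i\ne j.$$

Define $D''$ by exchanging $F'$ and $D'$. These are label distributions. In both arrays, the mean of the off-diagonal entries of any row or column of the block is

$$s^{-2}\Big[s(s-2)\rho_{AA}+\sum_{l\in A}(F'_{ll}+D'_{ll})\Big].$$

In the other blocks put $F''=F'$ and $D''=D'$. A modified entry moves by at most $3/s$. The sum in (4), restricted to $i\neq j$, therefore increases by at most $6/n$.

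For a block $A\times B$, let $\Omega$ be its set of off-diagonal positions, and let $\rho'$ be the common row and column mean. For $(i,j),(p,q)\in\Omega$ and $\rho'(\lambda)>0$, give $(i,p,j,q,\lambda)$ the probability

$$\frac{F''_{ij}(\lambda)\,D''_{pq}(\lambda)}{n^2\,|\Omega|\,\rho'(\lambda)} .$$

Also give $(i,p,i,p,0)$ the probability $1/(n^2|A|)$ for all $i,p$ in a class $A$.

Summing over $\lambda$ and either $j$ or $q$ gives $1/(n^2|A|)$. Summing over $\lambda$ and either $i$ or $p$ gives $1/(n^2|B|)$. Hence (A)–(C) hold, with $x_{ip}=1/|A|$ for $i,p\in A$. Off the diagonal, $\lambda$ has law $F''_{IJ}$ given $(I,J)$ and law $D''_{PQ}$ given $(P,Q)$. It follows that

$$\Pr(F_{IJ}\ne D_{PQ})\le \Pr(F_{IJ}\ne\lambda)+\Pr(D_{PQ}\ne\lambda)\le 12\alpha+6/n.$$

If $\alpha=0$, the arrays $F$ and $D$ already have the required off-diagonal means, because their diagonals are zero. We then use them in place of $F''$ and $D''$. □

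**Proof of Theorem 1.** First assume the hypotheses of Lemma 2. For independent uniform $i$ and $j$, let $H_\ell$ be the entropy of $F_{ij}$ conditional on $\mathcal P_\ell(i)$ and $\mathcal P_\ell(j)$. This sequence is non-increasing and lies in $[0,\ln r]$. Choose $\ell<k$ minimizing $H_\ell-H_{\ell+1}$, so that this difference is at most $(\ln r)/k$.

Let $\hat\varphi_i$ and $\bar\varphi_i$ be the means of $\varphi^\ell$ over $\mathcal P_{\ell+1}(i)$ and $\mathcal P_\ell(i)$. Given $\mathcal P_\ell(i)$ and $\mathcal P_\ell(j)$, the mutual information between $F_{ij}$ and $\mathcal P_{\ell+1}(i)$ is at most $H_\ell-H_{\ell+1}$. The inequalities of Pinsker and Jensen yield

$$\mathbb E_i\|\hat\varphi_i-\bar\varphi_i\|\le\sqrt{(H_\ell-H_{\ell+1})/2}.$$

By (3), the partition $\mathcal P_\ell$ has $\alpha\le\sqrt{2(\ln r)/k}+5/(2k)$. If $n\le k$, two consecutive partitions coincide. The minimum difference is then zero, and so $\alpha=0$. In either case Lemma 3 gives a law satisfying (A)–(C) with

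$$\Pr(F_{IJ}\ne D_{PQ})\le17\sqrt{(\ln r)/k}+36/k\le53\sqrt{(\ln r)/k}. \tag{5}$$

Taking $r=2$ proves the bound on $FYB$ for graphs.

For a general symmetric instance, give each entry $a$ the label $\lfloor(k-1)a+\xi\rfloor$, so that $r=k$. Take a law attaining $PB^*$. For a suitable $\xi\in[0,1)$, the labels disagree with probability at most

$$k\,\mathbb E|F_{IJ}-D_{PQ}|\le k\sqrt{PB^*/n^2}\le1/\operatorname{tow}(3k).$$

Entries with equal labels differ by less than $1/(k-1)$. Thus (5) gives

$$FYB/n^2\le53\sqrt{(\ln k)/k}+(k-1)^{-2}\le 55\sqrt{(\ln k)/k}.$$

It remains to bound $ADB$ for graphs. Let $X_\ell$ be the matrix that averages over the classes of $\mathcal P_\ell$, and write $|M|=n^{-2}\sum|M_{ij}|$. Relations (3) imply

$$|FX_\ell-X_{\ell+1}FX_\ell|\le\frac1{2k},\qquad |(F-D)X_\ell|\le\frac3{2k}.$$

Put $G_\ell=(X_{\ell+1}-X_\ell)FX_\ell$. These inequalities and their transposes show that $FX_\ell-X_\ell D$ is within $5/(2k)$ of $G_\ell-G_\ell^T$.

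The $G_\ell$ are images of $F$ under mutually orthogonal projections for the Frobenius inner product. Their sum therefore has Frobenius norm at most $n$, and $|\sum_\ell G_\ell|\le1$. For $X=k^{-1}\sum_{\ell<k}X_\ell$ we obtain $|FX-XD|\le2/k+5/(2k)<5/k$. □

## 3. The separating instances

The tower in Theorem 1 comes from the growth of the palettes in Lemma 2. The next result shows that no other argument can remove it.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $k\ge1$, there are arbitrarily large graph instances with*

$$GLB=0,\qquad PB^*\le \frac{n^2}{\operatorname{tow}(k)},\qquad FYB\ge ADB\ge \frac{c\,n^2}{k}.$$

The estimate on $PB^*$ applies to every iterate of the Levelling algorithm. To compare the two theorems, let $\log^*x$ be the least $k$ with $\operatorname{tow}(k)\ge x$.

**Corollary.** *Let $\epsilon\to0$ and $L=\log^*(1/\epsilon)$. Over all graph instances with $PB^*\le\epsilon n^2$, the supremum of $ADB/n^2$ is $\Theta(1/L)$. The supremum of $FYB/n^2$ is $\Omega(1/L)$ and $O(1/\sqrt L)$.*

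The construction has two parts. A chain of $k$ codes identifies a very large number of vertex classes. A sign change built on these classes then distinguishes $F$ from $D$. Under (A) and (B), a row can hide that change by altering a single coordinate of a long vector, and different rows may alter different coordinates. Under (C) the change cannot be hidden cheaply.

*The codes.* Let $E_m=\{\pm e_1,\dots,\pm e_m\}$ be the set of signed unit vectors in $\mathbb R^m$. Put $t_\ell=\operatorname{tow}(\ell+3)$ and $m_\ell=t_\ell^4$. For $1\le\ell\le k$, choose an $m_\ell\times m_{\ell-1}$ matrix $C_\ell$ of signs such that

$$C_\ell^TC_\ell/m_\ell\ \text{ and }\ C_\ell C_\ell^T/m_{\ell-1}\ \text{ are entrywise within }1/t_{\ell-1}\text{ of the identity.} \tag{6}$$

Such a matrix exists. With $t=t_{\ell-1}\ge16$, Hoeffding's inequality shows that random signs fail with probability at most $2\cdot2^{8t}e^{-t^2/2}<1$.

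*The main vertices.* Let $N$ be the least power of two with $N\ge2k+7$, and define $h$ by $2^h=2m_0N$. Take $h$ copies, or any fixed multiple of $h$ copies, of every tuple

$$v=(b;\,v_0,\dots,v_k;\,z,\sigma)\in\mathbb Z_N\times E_{m_0}\times\dots\times E_{m_k}\times\{\pm1\}^{m_k}\times\{\pm1\}.$$

These are the *main* vertices, and we denote their number by $n/2$. We call $b=b(v)$ the *group* of $v$. Define the signs

$$\theta_\ell(v,w)=v_\ell^TC_\ell w_{\ell-1}\quad(1\le\ell\le k),\qquad \theta_{k+1}(v,w)=z(v)^Tw_k,$$

$$\theta_{k+2}(v,w)=\theta_{k+3}(v,w)=\sigma(w)\,z(v)^Tw_k .$$

If $b(v)-b(w)=\ell\in\{1,\dots,k+3\}$, join $v$ and $w$ in $F$ when $\theta_\ell(v,w)=1$. Do the same in $D$, except that for $\ell=k+3$ they are joined when $\theta_\ell(v,w)=-1$. There are no other edges between main vertices.

*The anchors.* Both graphs receive the same $n/2$ further vertices, called *anchors*. They form two cliques of size $n/4$, each split into $2h$ equal classes numbered $1,\dots,2h$. Anchors in different cliques are joined when their class numbers add up to more than $2h$.

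Identify the class numbers with the elements of $E_h$, writing $e(u)$ for the class of an anchor $u$. Identify the $2^h$ pairs $(b,v_0)$ with the vectors $\kappa(v)\in\{\pm1\}^h$. Join a main vertex $v$ to an anchor $u$ when $\kappa(v)^Te(u)=1$.

**Proof of Theorem 2.** Each $\theta_\ell$ has mean zero when either argument ranges over a group. In both graphs, a main vertex therefore has degree $n/4+(2k+6)n/(4N)\le n/2-1$. An anchor in class number $\rho$ has degree $n/2-1+\rho n/(8h)$.

Thus $F$ and $D$ have the same degree vector $d$, which gives $GLB=0$. Unequal degrees differ by at least $n/(8h)$. Two vertices of equal degree are either both main or are anchors with the same class number.

*Step 1: the bound on $PB^*$.* Call a pair $(v,v')$ *close* in either of two cases:

- $v=v'$ is an anchor;
- both vertices are main, they agree in $b,v_0,\dots,v_k$, and $z(v)$ and $z(v')$ differ in at most one position.

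For each close pair we define a permutation $\pi=\pi_{vv'}$ with $\pi(v)=v'$. For an anchor, $\pi$ is the identity. For a main pair in group $b$, it is the identity with the following exceptions.

(a) In group $b$, it exchanges $v$ and $v'$.

(b) In group $b-(k+3)$, it changes the sign of $\sigma(w)$.

(c) In group $b+k+2$, it multiplies the entry of $z(w)$ selected by $v_k$ by $\sigma(v)\sigma(v')$.

(d) In group $b+k+3$, it multiplies that entry by $-\sigma(v)\sigma(v')$.

Every pair $(w,\pi(w))$ is again close. By the definitions of the $\theta_\ell$, we can have $F_{vw}\ne D_{v'\pi(w)}$ only if $w$ lies in group $b-(k+1)$, $b-(k+2)$ or $b-(k+3)$. Even then, $w_k$ must select the position where $z(v)$ and $z(v')$ differ. There are at most $n/m_k$ such vertices $w$.

Consider the Markov chain on close pairs that moves from $(v,v')$ to $(w,\pi_{vv'}(w))$, with $w$ uniform. Let $(I,P)$ and $(J,Q)$ be consecutive states under a stationary law. Then (B) holds. Both $J$ and $Q$ are uniform given $(I,P)$, and $\pi_{IP}(I)=P$, so (A) holds as well. Hence $PB^*\le n^2/m_k\le n^2/\operatorname{tow}(k)$.

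*Step 2: the effect of the anchors.* Let $X$ be doubly stochastic, put $\gamma=|FX-XD|$, and let $(I,P)$ have law $X/n$. Write $\tilde F=2F-1$ and $\tilde D=2D-1$ entrywise, so that $\tilde FX-X\tilde D=2(FX-XD)$. Pairing this matrix with any $T$ having entries in $[-1,1]$ gives

$$\mathbb E\,\Delta(I,P)\le2\gamma,\qquad \Delta(v,v')=\frac1n\sum_w\tilde F(w,v)T(w,v')-\frac1n\sum_wT(v,w)\tilde D(v',w). \tag{7}$$

Call $(v,v')$ *bad* if $v$ is main and $v'$ is not a main vertex with $\kappa(v')=\kappa(v)$. We bound the probability $\beta$ that $(I,P)$ is bad.

Let $\beta_0=\Pr(d_I\ne d_P)$. The row sums of $FX-XD$ form the vector $d-Xd$, so

$$\beta_0\Big(\frac n{8h}\Big)^2\le\mathbb E(d_I-d_P)^2=\frac2n\,d^T(d-Xd)\le2n^2\gamma .$$

Thus $\beta_0\le128h^2\gamma$.

Next use (7) with $T(v,u)=\kappa(v)^Te(u)$ for main $v$ and anchors $u$, and $T=0$ elsewhere. Then $|\Delta|\le1$. We have $\Delta=1/2$ for two anchors with the same class number, and $\Delta=-\kappa(v)^T\kappa(v')/(2h)$ for two main vertices.

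Add $1/2$ to $\Delta$ when $v$ is main and subtract $1/2$ otherwise. This preserves its mean. The new function is at least $-3/2$ everywhere. On pairs of equal degree it is nonnegative, and it is at least $1/h$ if such a pair is bad. Consequently

$$\beta\le\beta_0+h\big(2\gamma+\tfrac32\beta_0\big)\le322h^3\gamma. \tag{8}$$

*Step 3: the bound on $ADB$.* We use (7) once more. Set $T(v,w)=c_\ell\theta_\ell(v,w)$ for main vertices with $b(v)-b(w)=\ell\in\{1,\dots,k+3\}$, and $T=0$ elsewhere. The weights are

$$c_1=\dots=c_{k+1}=1,\qquad c_{k+2}=-\tfrac12,\qquad c_{k+3}=\tfrac12 .$$

Each group contains $n/(2N)$ vertices. There are three cases.

First let $v$ be an anchor. The second sum in (7) is zero. On each group, $T(w,v')$ is zero or an odd function of one of $w_1,\dots,w_k,z(w)$. The factor $\tilde F(w,v)$ depends on none of these, so $\Delta(v,v')=0$.

Next let $v$ and $v'$ be main vertices of the same group. Put

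$$a_\ell=v_\ell^Tv'_\ell,\qquad \zeta=z(v)^Tz(v')/m_k,\qquad \tau=\sigma(v)\sigma(v').$$

By (6), each index $\ell\le k$ contributes $a_{\ell-1}-a_\ell$ to $2N\Delta$, with an error of at most $2/t_{\ell-1}$. The last three indices contribute exactly

$$(a_k-\zeta)-\tfrac12(\tau a_k-\zeta)+\tfrac12(\tau a_k+\zeta)=a_k .$$

The sign in the last bracket is where the difference between $F$ and $D$ enters. The total telescopes, and the errors add up to less than $1/4$. Hence $2N\Delta\ge a_0-1/4$. This lower bound equals $3/4$ if the pair is not bad, and is at least $-5/4$ otherwise.

Finally, let $v$ be main and let $v'$ lie outside its group. We claim that at most five groups contribute to each sum in (7).

- The first sum vanishes if $v'$ is an anchor. Otherwise take $w$ in group $b(v')+\ell$, where $1\le\ell\le k-1$. Then $T(w,v')$ is odd in $w_\ell$. Since $b(v)\ne b(v')$, the factor $\tilde F(w,v)$ depends on $w_\ell$ only if $b(v)-b(v')=2\ell+1$. This holds for at most one $\ell$, and only four indices lie outside the range considered.
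- In the second sum take $w$ in group $b(v)-\ell$, where $2\le\ell\le k$. Then $T(v,w)$ is odd in $w_{\ell-1}$. The factor $\tilde D(v',w)$ depends on $w_{\ell-1}$ only if $v'$ is main and $b(v)-b(v')=2\ell-1$. Again this leaves at most one index in the range and four outside it.

Thus $2N\Delta\ge-10$ in this case.

Half of the vertices are main, so (7) now yields

$$4N\gamma\ge\tfrac34\big(\tfrac12-\beta\big)-10\beta\ge\tfrac38-11\beta. \tag{9}$$

Together with (8), this gives $(4N+3542h^3)\gamma\ge3/8$. Since $N<4k+14$ and $h=17+\log_2N$, we conclude that $\gamma\ge c/k$. □

## 4. Relation to other bounds and earlier work

We first show that the converse depends on its hypotheses.

**Proposition 1.** *There is a constant $c'>0$ such that each of the following occurs, together with $FYB\ge c'n^2$, for a sequence of instances with $n\to\infty$.*

(i) *$GLB=0$, for graph instances.*

(ii) *$PB^*=0$, for 0, 1 matrices with zero diagonals that need not be symmetric.*

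(iii) *$PB^*=o(n^2)$, for graph instances with an added linear term $\sum_i b_{i\pi(i)}$, where $b_{ip}\in\{0,n\}$.*

**Proof.** For (i), use Theorem 2 with $k=1$.

For (ii), let $n\ge4$ be even and let all row sums be $n/2$. Take $D$ circulant, and confine the ones of $F$ to $n/2+1$ columns. For every $(i,p)$, some permutation sends $i$ to $p$ and matches the two rows exactly. The Markov chain argument of Step 1 gives $PB^*=0$. Under (C), whenever $J$ is a zero column of $F$, the entries disagree with conditional probability $1/2$. Hence $FYB\ge n(n-2)/4$.

For (iii), use the construction of Section 3 with $k=0$, $N=8$ and $m_0$ an arbitrary power of two. Put $b_{ip}=n$ on bad pairs and $b_{ip}=0$ elsewhere. Close pairs are not bad, so $PB^*\le n^2/m_0$. By (2), a law satisfying (A)–(C) costs at least $n^2(\gamma+\beta)$. By (9), this is at least $3n^2/256$. □

The connections with earlier work are as follows.

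(i) Exact vanishing is well understood. For graphs, $ADB=0$ means fractional isomorphism, which is equivalent to indistinguishability by colour refinement [14]. Grohe and Otto [11] give such characterizations for Sherali–Adams relaxations. These results do not compare nonzero values.

(ii) Conditions (A) and (B) define a stationary coupling problem of the kind studied by O'Connor, McGoff and Nobel [12]. The Weisfeiler–Lehman distance of Chen et al. [6] is a related finite-horizon quantity.

(iii) The closest predecessor of Theorem 1 known to us is due to Böker et al. [4]. They show by compactness that metrics based on colour refinement are uniformly equivalent to the tree distance, which measures $FX-XD$ in the cut norm. Theorem 1 gives explicit rates. It concerns the stronger entrywise norm and the full first-level relaxation.

(iv) The entropy increment in Section 2 is familiar from the regularity lemma [13]. Iterated codes go back to Gowers [10]. Garbe and Hladký [8] use them, with an orientation of the parts, to prove a tower bound on the size of degree-regular partitions of one graph. A single sign change distinguishing two graphs is the device of Cai, Fürer and Immerman [5]. What Theorem 2 adds is the stationary coupling that hides such a change, and the telescoping certificate that detects it.

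## 5. Conclusions

For symmetric instances, a Frieze–Yadegar bound of order $n^2$ forces a Levelling bound of order $n^2$. The Gilmore–Lawler bound does not have this property. The constant guaranteed for the Levelling bound can, however, be as small as the reciprocal of a tower.

For graphs we have determined the order of the height of this tower in the comparison with $ADB$. In the comparison with $FYB$ we have only placed it between $1/\delta$ and $1/\delta^2$. The last part of Theorem 1 shows that a larger lower estimate would have to use more of the Frieze–Yadegar constraints than their consequence (2).

## Appendix

We prove Lemma 1. By compactness we may assume that $\mu$ is positive everywhere. We have

$$\|\nu'-\nu\|=\max_{0\le c\le1}\langle c,\nu'-\nu\rangle .$$

By the minimax theorem, it suffices to bound $\min_{\nu'}\langle c,\nu'-\nu\rangle$ for a fixed function $c$, where $\nu'$ ranges over the laws with the prescribed marginals.

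By linear programming duality, $\min_{\nu'}\langle c,\nu'\rangle$ is the maximum of $\langle G,\mu\rangle$ over all $G\le c$ that are sums of functions of two variables. Take an optimal $G$. Let $G_{ab}$ and $G_a$ be its conditional means under $\mu$ given the indicated variables, and let $G_0$ be its mean. All of these are at most 1. Also $G_0\ge0$, because the zero function is feasible. The form of $G$ gives

$$G=G_{12}+G_{13}+G_{23}-G_1-G_2-G_3+G_0. \tag{10}$$

Replacing a slice $G(x,\cdot,\cdot)$ by $G(x',\cdot,\cdot)-1$ preserves both the form of $G$ and feasibility. Optimality therefore implies $G_1(x)\ge G_1(x')-1$, and hence $G_1\ge G_0-1$. The same holds for $G_2$ and $G_3$.

For each $(x,y)$ there is a $z$ with $G(x,y,z)=c(x,y,z)\ge0$, since otherwise $G(x,y,\cdot)$ could be increased. Evaluating (10) at that point gives

$$G_{12}(x,y)-G_1(x)\ge-2+2(G_0-1)-G_0\ge-4 .$$

We also have $G_{12}-G_1\le2$. By symmetry, the three functions $G_{12}-G_1$, $G_{23}-G_2$ and $G_{13}-G_3$ take values in $[-4,2]$. By (10) their sum is $G-G_0$. It follows that

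$$\min_{\nu'}\langle c,\nu'-\nu\rangle\le\langle G,\mu-\nu\rangle\le6\sum_{a<b}\|\mu_{ab}-\nu_{ab}\|. \qquad\square$$
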